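# Feasible Cardinalities for the k-Cardinality Cut Problem in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruglieri, Maffioli and Trubian showed how to test in polynomial time whether a planar graph has a cut with exactly k edges. We ask which values of k can fail this test. We prove that, in a simple planar graph containing a sufficiently large matching, the cut cardinalities of each parity form an unbroken progression of step 2, except possibly for five values next to each end. In particular, a simple planar graph with a sufficiently large number m of edges has a cut of every even cardinality from 12 to m/2, and any one of these can be built in linear time. The number 12 is best possible. We also determine what replaces parity in a proper minor-closed class. If s ≥ 2 is the largest integer such that the class contains all graphs K_{s,t}, then the right modulus is exactly lcm(1, …, s), with a number of exceptions that depends on the class.

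**Keywords:** k-cardinality cut; planar graphs; cut spectrum; discharging; minor-closed classes

## 1. INTRODUCTION

The minimum k-cardinality cut problem asks for a cheapest cut among those with exactly k edges. For general graphs it is NP-complete even to decide whether such a cut exists [4]. For planar graphs, Bruglieri, Maffioli and Trubian [5] reduced this existence question to exact perfect matching. They answered it in time O(n⁵ log n) using [3], and in time O(n⁴) with randomization. They also exhibited a planar graph with cuts of cardinality 2 and 4 but none of cardinality 3, which shows that the problem cannot be solved by intersecting the cut polytope with a hyperplane. This article determines how far that phenomenon can go.

All graphs are simple and, without loss of generality, have no isolated vertices. For G = (V, E) we put n = |V| and m = |E|. For S ⊆ V, the cut δ(S) is the set of edges with exactly one end in S, and E(S) is the set of edges with both ends in S. We allow S = ∅. Algorithms receive and return a cut through its shore S.

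**Definition 1.** An integer k is *feasible* for G if k = |δ(S)| for some S ⊆ V.

Section 1.1 states the results. Section 2 gives the examples that make them sharp. In Section 3 we pass to graphs with weights ±1 and study the cuts defined by small vertex sets. Section 4 contains the planar argument that produces the constant 12. In Section 5 we build the cuts and complete the proofs. The last section lists what remains open.

### 1.1. Known and New Results on Feasible Cardinalities

In a tree all values from 0 to m are feasible, whereas in K_n only the values i(n − i) are [4]. For graphs on a fixed surface, Pfaffian methods compute the whole generating function of the cuts [8]. They list the feasible values of a given graph but do not describe the shape of the list.

The closest structural results that we know concern inclusionwise minimal cuts, that is, cycles of the dual graph. Merker [14] showed that 3-connected cubic planar graphs can avoid all cycle lengths in [k, 2k + 1] for arbitrarily large k, and Cui and Lo [6] obtained tight bounds on such gaps. Thus the minimal cuts of a triangulation can leave arbitrarily long gaps. When all cuts are allowed, the situation is different.

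**Theorem 1.** *There is an absolute constant n₀ with the following property. Let k₀ be feasible for a planar graph G. Suppose that G has a matching with n₀ edges, or that |k₀ − m/2| ≥ n₀. Then every integer k between k₀ and m/2 with*

k ≡ k₀ (mod 2) and |k − k₀| ≥ 12

*is feasible. From a cut of cardinality k₀, one of cardinality k can be computed deterministically in time O(n). The statement is false with 10 in place of 12, whatever n₀ is.*

**Corollary 1.** *Let G be planar.*

1. *If G has a matching with n₀ edges and k₁ < k₂ are feasible and of equal parity, then every k of that parity in [k₁ + 12, k₂ − 12] is feasible. Without the matching hypothesis, the same holds with n₀ in place of 12.*
2. *If m ≥ 2n₀, then for each even k in [12, m/2] a cut of cardinality k exists and can be found in time O(n).*
3. *Suppose that G has a matching with n₀ edges and a vertex of odd degree d, and let k_max be the largest feasible value. Then for each integer k in [d + 12, k_max − d − 12] a cut of cardinality k exists and can be found in time O(n^{3/2} log n).*

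The matching hypothesis holds, for instance, for all sufficiently large planar graphs of minimum degree at least 3. Under it, the smallest and the largest feasible value of each parity settle the existence problem for all but at most 20 values of k.

The role of parity is explained by the following theorem.

**Theorem 2.** *Let 𝒞 be a proper minor-closed class, and let s ≥ 2 be such that K_{s+1,t} ∉ 𝒞 for some t. Put q = lcm(1, …, s). There is a constant c such that, whenever k₀ is feasible for G ∈ 𝒞, so is every k between k₀ and m/2 with k ≡ k₀ (mod q) and |k − k₀| ≥ c. If 𝒞 contains K_{s,t} for all t, then every modulus with this property is a multiple of q.*

Table 1 lists some cases. The last row is the class to which Barahona [2] extended the planar theory of max cut. It contains every K_{3,t}, but not K_{4,4}.

TABLE 1. The least modulus, and the distance from k₀ that suffices.

| Graph class | Least modulus | Distance from k₀ |
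|---|---|---|
| Planar, with a large matching | 2 | 12 (sharp) |
| Embeddable in a fixed surface | 2 | constant |
| No K₅ minor | 6 | constant |

## 2. SOME GRAPHS WITH MISSING CARDINALITIES

**Proposition 1.** *There are connected planar graphs with arbitrarily large matchings for which 10 is not feasible.*

**Proof.** Take as vertices the 24 unit squares on the surface of the cube [0, 2]³, two being adjacent when they share a side. For each of the 18 lattice points of the surface that are not corners of the cube, add a vertex adjacent to the four squares around it. In the resulting planar graph Q, the squares have degree 7 and the added vertices have degree 4.

Let A be the set of squares in S ⊆ V(Q). Then |δ(S)| ≡ |A| (mod 2). If |A| is 0 or 24, then |δ(S)| is a multiple of 4. Otherwise the boundary of A is a union of lattice cycles, of even total length ℓ ≥ 4.

Each boundary segment gives one cut edge and has an end at one of the 18 points. An added vertex whose point meets two boundary segments gives at least one further cut edge. One whose point meets four gives two. Hence |δ(S)| ≥ 3ℓ/2. So odd cuts have at least 7 edges, and cuts with ℓ ≥ 8 have at least 12.

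A lattice cycle of length at most 6 bounds one unit square, or bounds two adjacent unit squares, or is a skew hexagon in a unit cube. Our cycle avoids the centre (1, 1, 1). In the first two cases the squares therefore lie on the surface, and in the third case the cycle bounds the three squares at a corner. Thus, if |A| is even and ℓ ≤ 6, we may assume after complementing S that A consists of two adjacent squares. Then |δ(A)| = 12. Every added vertex has at most two of its four neighbours in A, so |δ(S)| ≥ 12.

Every feasible value of Q below 12 is thus a multiple of 4 or an odd number at least 7. No sum of such values equals 10. Joining copies of Q at cut vertices gives the required graphs. ■

With k₀ = 0, this proves the last statement of Theorem 1. The last statement of Theorem 2 comes from the next example.

**Proposition 2.** *Every feasible value of K_{i,t} smaller than t is a multiple of i.*

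**Proof.** A cut that splits the side of size i contains an edge at each of the other t vertices. Any other cut is a union of stars with i edges each. ■

If 𝒞 contains all graphs K_{s,t}, take k₀ = 0 in K_{i,t} and let t grow. All large multiples of a valid modulus must then be divisible by i, for each i ≤ s. Hence q divides the modulus.

## 3. THE SIGNED VERSION OF THE PROBLEM

In this section 𝒞, s and q are as in Theorem 2, and all constants depend only on them. For planar graphs, s = q = 2.

Let δ(S₀) have cardinality k₀. If k₀ ≤ m/2, put w(e) = −1 on δ(S₀) and w(e) = +1 elsewhere. If k₀ > m/2, use the opposite signs. Write

f(S) = w(δ(S)), f(v) = f({v}), W = w(E) = |m − 2k₀|.

We call f(S) the *weight* of S. Then

|δ(S₀ △ S)| = k₀ ± f(S),  (1)

where the sign points from k₀ towards m/2. So, given weights ±1 with W ≥ 0, we must find a set of prescribed weight j ≤ W/2.

We use three standard facts. There is a constant b ≥ 1 such that every graph in 𝒞 has the following properties.

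- **(F1)** It has at most bn edges [13].
- **(F2)** If A is a vertex cover, then the vertices outside A have at most b|A| distinct neighbourhoods, and at most b|A| of them have degree greater than s (see [7]).
- **(F3)** For every η > 0, one can delete at most ηn vertices so that the remaining components have size bounded in terms of η and 𝒞 [1, 12].

We recall the proof of (F2). Scan the vertices outside A. Whenever one has two currently nonadjacent neighbours, contract it into one of them. By (F1) this happens O(|A|) times. Every other neighbourhood is a clique in the final graph on A, which has bounded degeneracy and hence O(|A|) cliques. Finally, a neighbourhood with more than s vertices occurs fewer than t times.

### 3.1. Removing Neutral Vertices

Let σ = max{s, 6}. A vertex v is *neutral* if it has degree at most σ and f(v) = 0. Choose a maximal independent set of neutral vertices. Let V′ be its complement, and put n′ = |V′|. Since V′ is a vertex cover, n′ is at least the size of any matching.

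Call two vertices outside V′ *twins* if they have the same neighbours, joined with the same weights. Delete twins in pairs until each class of twins has one or two members. Let H be the remaining graph, and let Z = V(H) ∖ V′.

The total weight of H is still W. Every weight of a set in H also occurs in G: put the two members of each deleted pair on opposite shores, so that their contributions cancel. By (F2), H has O(n′) vertices. Since we kept a member of each class, maximality gives:

a vertex of V′ with no neighbour in Z is not neutral in H.  (2)

From now on, f refers to H.

**Lemma 1.** *Let A be a vertex cover of H such that f(v) = 0 for every v ∉ A of degree at most s. Then n′ ≤ (1 + b + σ)|A|.*

**Proof.** At most b|A| vertices of V′ ∖ A have degree greater than s. Each of the others is neutral, so by (2) it has a neighbour in Z. That neighbour lies in A and has degree at most σ. ■

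### 3.2. Frequent Weights

Put ε = 1/(1000(b + σ)²). By (F1), there is a constant D ≥ σ such that at most εn′ vertices of H have degree greater than D. By (F3), there is a constant r ≥ 6(D + 1) such that deleting some set P of at most εn′/D vertices from H leaves components with at most r vertices. Let N be a further constant, to be chosen in Section 5.

**Definition 2.** A *local set* is a nonempty connected set of at most r vertices of H, all of degree at most D. Two sets are *apart* if they are disjoint and no edge joins them. For each integer j with |j| ≤ rD, fix a maximal family ℱ_j of pairwise apart local sets of weight j. Call j *frequent* if |ℱ_j| ≥ N. Let Γ be the set of all finite sums of frequent integers, including 0.

Weights add up over sets that are apart. Let X consist of the vertices that lie in, or are adjacent to, a member of a family ℱ_j with j not frequent. Then |X| is bounded by a constant. By maximality, a local set that avoids X has frequent weight. Hence:

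if S avoids X and all components of H[S] are local, then f(S) ∈ Γ.  (3)

In the rest of this section and in Section 4, we assume that W ≥ 0 and that n′ is so large that rD|X| ≤ εn′. Let Y consist of X, the neighbours of X ∩ Z, and the vertices of degree greater than D. Then |Y| ≤ 2εn′.

**Proposition 3.** *The set Γ contains a positive integer, and its greatest common divisor divides q.*

**Proof.** The set Y is too small to satisfy the hypothesis of Lemma 1. So one of two things happens.

- Some edge uv avoids Y. Then Γ contains f(u), f(v) and f(u) + f(v) − 2w(uv), so its gcd divides 2.
- Some v ∉ Y has degree at most s and f(v) ≠ 0. Then the gcd divides f(v), and hence q.

Now suppose that Γ has no positive element. Delete from H the set P and the vertices of degree greater than D. Let Ω be the union of those remaining components that avoid X. By (3), f(S) ≤ 0 for all S ⊆ Ω.

At most εn′/D + r|X| ≤ 2εn′/D vertices of degree at most D lie outside Ω. So at most (b + 2)εn′ edges avoid Ω. The total weight W_Ω of the edges that meet Ω therefore satisfies

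W_Ω ≥ −(b + 2)εn′.

In the identity 2W_Ω = f(Ω) + Σ_{v∈Ω} f(v), all terms on the right are nonpositive integers. Hence at most 2(b + 2)εn′ vertices of Ω have f(v) ≠ 0.

Let M be a maximal matching of H[Ω]. Following the usual matching bound for max cut [9], choose S ⊆ Ω by independent fair choices:

- take exactly one end of each positive edge of M;
- take both ends or neither end of each negative edge of M;
- take or leave each other vertex of Ω.

Every edge outside M that meets Ω is cut with probability 1/2. The expected weight of S is therefore (W_Ω + |M|)/2. It is nonpositive, so |M| ≤ (b + 2)εn′.

Let A consist of the vertices outside Ω, the ends of M, and the vertices with f(v) ≠ 0. It satisfies the hypothesis of Lemma 1, and |A| ≤ (4b + 11)εn′. This contradicts the choice of ε. ■

If Γ also contains a negative integer, it is a group. Otherwise it contains all large multiples of its gcd. There are only finitely many possible sets of frequent integers. Consequently there is a positive multiple c₀ of q, independent of N, such that

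Γ contains every multiple of q that is at least c₀.  (4)

## 4. FREQUENT WEIGHTS IN PLANAR GRAPHS

**Proposition 4.** *If G is planar, then Γ contains every even integer that is at least 12.*

The proof occupies this section. Suppose that the statement fails. By Proposition 3, Γ then has no negative element. Moreover, Γ contains none of the following sets, because each of them generates all even integers from 12 on:

{1}, {2}, {3,4}, {3,5}, {3,7}, {3,8}, {4,5}, {4,6}, {4,7}, {4,10}, {6,8},
{5,6,7}, {5,6,9}, {5,7,8}, {5,7,9}, {6,10,14}, {5,8,12,14},
and {3, x, x+1, x+2} for 0 ≤ x ≤ 12.  (5)

We first deduce that vertices of small degree are surrounded by vertices of large degree. We then contradict Euler's formula by distributing angles, a form of discharging that goes back to Lebesgue [10].

### 4.1. Vertices of Small Degree

Let H′ = H − Z, and let d(v) be the degree of v in H′. Call v ∈ V′ *typical* if v ∉ Y, and *exceptional* otherwise. A typical vertex is *light* if d(v) ≤ 6, and *heavy* otherwise. Below, adjacency refers to H′ unless Z is mentioned.

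Let v be typical, with p neighbours in Z. Call v *marked* if p ≥ 1. Let S_v consist of v and those z ∈ Z that are joined to v by a positive edge. The *value* of v is φ(v) = f(S_v).

Since f(z) = 0, the edges at each of the p neighbours z contribute −1 in total to φ(v). Moving z to the other shore changes this contribution to +1. Hence

φ(v) ≤ d(v) − p, and φ(v), φ(v) + 2, …, φ(v) + 2p ∈ Γ.

Let T be a set of at most six typical vertices, no two of which have a common neighbour in Z. Applying (3) to the union of their sets S_v gives

Σ_{v∈T} φ(v) − 2w(E(T)) ∈ Γ.  (6)

By (5), a marked vertex has value 5 or at least 7. So a marked light vertex has d = 6, φ = 5 and p = 1. All its edges in H′ are positive, and its existence implies 5, 7 ∈ Γ.

By (2), an unmarked light vertex has nonzero value. Its *type* (d, φ) is therefore one of

(3,3), (4,4), (5,3), (5,5), (6,4), (6,6).

When d = φ, all its edges are positive.

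**Lemma 2.**

1. *If two light vertices are adjacent and one has degree at most 5, then both are of type (5,5), and 5, 8 ∈ Γ.*
2. *A light vertex of degree 6 has a neighbour that is not light.*
3. *A typical neighbour of a light vertex of degree 3 or 4 has degree at least 9.*
4. *A typical vertex of degree at most 12 has at most one light neighbour of degree 3.*

**Proof.** We use (5) and (6) throughout.

(1) The two values form one of the pairs (3,3), (3,6), (4,4), (5,6), (5,5). Formula (6) then yields, respectively, 4 or 8; 7; 6; 9; 8. Only the last case is compatible with (5). Neither vertex is marked, since otherwise 5, 7, 8 ∈ Γ.

(2) Suppose that all neighbours of such a vertex v are light. By part 1, they have degree 6.

- If v is of type (6,4), then so are its neighbours. An edge at v yields 6 or 10, which is excluded.
- If v is of type (6,6), then so are its neighbours. An edge at v yields 10. By planarity v has two nonadjacent neighbours, which together with v yield 14. This is excluded.
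- If v is marked, then so are its neighbours. The unique neighbour of v in Z has degree at most 6, so it misses some neighbour u of v. Then {u, v} yields 8, which is excluded.

(3) Let x be the neighbour. In the case of degree 3, Γ contains 3, φ(x) and φ(x) + 1, but none of 1, 2, 4, 5, 7, 8. In the case of degree 4, it contains 4, φ(x) and φ(x) + 2, but none of 1, 2, 3, 5, 6, 7, 10. In both cases d(x) ≥ φ(x) ≥ 9.

(4) Two such neighbours of a vertex x are nonadjacent by part 1. So Γ would contain 3, φ(x), φ(x) + 1 and φ(x) + 2. ■

If 5, 8 ∈ Γ, then 3, 4, 6, 7 ∉ Γ. In that case all light vertices are of type (5,5), and all vertices of value 5 are unmarked.

**Definition 3.** Suppose that 5, 8 ∈ Γ and 12 ∉ Γ. Consider the subgraph of H′ induced by the typical vertices of value 5. A *cluster* is a component of this subgraph that contains a triangle. In all other cases there are no clusters.

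A vertex that is adjacent to a cluster but lies outside it is neither light nor in another cluster.

**Lemma 3.** *All edges inside a cluster are positive. A cluster is either K₄ or a book with at most three tips, that is, an edge u₁u₂ together with one, two or three pairwise nonadjacent common neighbours.*

**Proof.** A negative edge would yield 12. So i ≤ 6 vertices that span e edges yield 5i − 2e. Since 7, 12 ∉ Γ, no four vertices span exactly four edges, and no five or six vertices span exactly nine. In particular, no vertex of the cluster outside one of its triangles has exactly one neighbour in that triangle.

Suppose that the cluster contains K₄. A further vertex cannot have one, two or three neighbours in this K₄, by the preceding remarks. It cannot have four, by planarity. So the cluster is K₄.

Otherwise, a vertex adjacent to a triangle has exactly two neighbours in it. Unless the cluster is a triangle, some edge u₁u₂ has at least two common neighbours x₁, x₂, …, and these are pairwise nonadjacent. A further vertex y adjacent to this book would be adjacent to all the xᵢ and to exactly one of u₁, u₂, say u₁. Then y, x₁, u₂, x₂ would span four edges. So the cluster is a book. Four tips would give six vertices spanning nine edges. ■

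### 4.2. Distributing Angles

Embed in the plane, separately, each component of H′ that contains a typical vertex. A face of length ℓ ≥ 3 has ℓ *corners*. We give the corners nonnegative angles whose sum in each face is at most 180(ℓ − 2). By Euler's formula,

the sum of all angles is less than 360n′.  (7)

A corner at a heavy vertex v is *blocked* in either of two cases:

- (i) d(v) ≤ 12, and one side of the corner leads to a light vertex of degree 3;
- (ii) φ(v) = 8, and the corner lies in a triangular face whose other two vertices are light of degree 5.

Case (i) implies 3 ∈ Γ, and case (ii) implies 5, 8, 12 ∈ Γ. So the two cases cannot both occur, and neither occurs if there is a cluster.

Every heavy vertex has at least seven unblocked corners. In case (i), this follows from parts 3 and 4 of Lemma 2. In case (ii) we have d(v) ≥ 8, and only one corner at v can be blocked. Indeed, two blocked corners give three neighbours of type (5,5). If two of them are nonadjacent, then together with v they yield 14. Otherwise the three yield 9, and 14 = 9 + 5. Either way {5, 8, 12, 14} ⊆ Γ, which is excluded.

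Call a vertex, and each corner at it, *soft* if the vertex is light or lies in a cluster. Call it *hard* otherwise. The angles are assigned as follows.

- Corners at exceptional vertices, and blocked corners, get 0.
- Each hard typical vertex divides 361 equally among its unblocked corners. Each of them gets less than 52.
- In each face, the soft corners, if there are any, share equally what remains of 180(ℓ − 2).

A face without soft corners uses less than 52ℓ ≤ 180(ℓ − 2), as required.

Suppose that i given hard corners of a face have total angle α. Then each soft corner of that face gets at least

(180(ℓ − 2) − α)/(ℓ − i).  (8)

This holds because the quotient is at least 60, and any other hard corner takes less. In particular, a soft corner gets:

- at least 60 in all cases;
- at least 64 if its face has a hard corner;
- at least 90 if ℓ ≥ 4;
- at least 180 − α₁ − α₂ if the two corners next to it in its face are hard, with angles α₁ and α₂.

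**Lemma 4.** *A light vertex u that lies in no cluster has angle sum at least 361.*

**Proof.** Every neighbour of u is light or hard. If d(u) = 6, part 2 of Lemma 2 gives an angle sum of at least 5·60 + 64.

Next let d(u) ≤ 5, and suppose that all neighbours of u are hard.

- If d(u) = 3, each hard corner next to a corner of u has angle 0 or at most 361/13 < 28. The sum at u is at least 3·124.
- If d(u) = 4, no corner is blocked, and these angles are at most 361/9 < 41. The sum is at least 4·98.
- If d(u) = 5, the sum is at least 5·76.

In the remaining case, u has a light neighbour, 5, 8 ∈ Γ, and all light vertices are of type (5,5). No triangle consists of u, a light neighbour of u, and a third typical vertex of value 5. Such a triangle would yield 9, and hence 14. Then 12 ∉ Γ by (5), and u would lie in a cluster.

Consider a corner of u between a light neighbour u′ and a hard neighbour x. We claim that its angle is at least 71.9. This is clear unless its face is a triangle and x is typical. In that case (6) gives φ(x) + 3 ∈ Γ. This excludes φ(x) = 0. It also excludes φ(x) = 9, which would give 12, 14 ∈ Γ. We have just excluded φ(x) = 5. If φ(x) = 8, the corner at x is blocked. Otherwise d(x) ≥ φ(x) ≥ 10, and the corner at x has angle at most 36.1. The claim follows.

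A corner between two light neighbours lies in a face of length at least 4, so it gets at least 90. A corner between two hard neighbours gets at least 76. Since 5 is odd, u has a corner of one of these two kinds. Its angle sum is at least 4·71.9 + 76 > 361. ■

**Lemma 5.** *The angles at the vertices of a cluster K have sum at least 361|K|.*

**Proof.** Every neighbour x of K outside K is hard. If x is typical, its value is 0 or at least 8, and in both cases d(x) ≥ 8. (A vertex of value 0 is unmarked, heavy and of even degree.) So all angles at x are at most 45.2.

Suppose that x is typical and is joined by positive edges to two adjacent vertices of K. Then φ(x) + 3 and φ(x) + 4 lie in Γ. Since 3, 12 ∉ Γ, we get φ(x) ≥ 10, and all angles at x are at most 36.1.

Define the *excess* of a corner as its angle minus 71.9. Call a triangular face *full* if its three vertices lie in K. The corners of a full face have total excess −35.7. There are at most two full faces. In a book, all triangles share an edge. In K₄, three full faces would leave a vertex with degree 3, although it has value 5.

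A corner at K outside the full faces can have negative excess only in a triangular face that has two vertices in K and a negative edge. Its excess there is at least −4.5.

Let ρ be the number of negative edges that leave K. Since the vertices of K are unmarked and have value 5, there are 5|K| + 2ρ corners at K. If ρ ≥ 1, their angle sum is at least

71.9(5|K| + 2ρ) − 71.4 − 4ρ·4.5 ≥ 359.5|K| + 54.

This suffices, because |K| ≤ 5.

Now let ρ = 0. All vertices of K have degree 5, and only corners of full faces have negative excess. We need a total excess of at least 1.5|K|, so 7.5 is enough. Note that a corner between two edges that leave K has angle at least 89.6, and so excess at least 17.7.

Call a face of the plane graph K a *region* if it contains an edge that leaves K. At least one region exists, and each is bounded by a cycle C of length 3 or 4. We claim that the corners at K inside a region have total excess at least 66. Every face of H′ in the region that borders C has a hard corner at a neighbour of K. There are three cases.

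- *Some edge of C borders a face of length at least 4 in the region.* By (8), the two corners at its ends get at least (360 − 45.2)/3 > 104.9 each. Their total excess is at least 66.
- *Every edge of C borders a triangular face in the region, and all these triangles have the same apex.* The apex then has degree at most 4, so it is exceptional. At least six corners get 90.
- *Every edge of C borders a triangular face in the region, and the apex changes at two or more vertices of C.* All angles at the apices are at most 36.1. At a vertex where the apex changes, look between the edges to the two apices. There we find either one corner of angle at least 107.8, or at least two corners of excess at least 17.7 each. The total excess is at least 2·35.4.

This proves the claim. With at most one full face, the total excess is at least 66 − 35.7 > 7.5.

Suppose there are two full faces. They have the form u₁u₂x₁ and u₁u₂x₂. If K = K₄, the edges leaving K at u₁ and at u₂ lie in different regions. If K is a book with three tips, the same holds at x₁ and x₂. In both cases the excess is at least 132 − 71.4. If K is a book with two tips, six corners lie between two edges that leave K: one at each uᵢ and two at each xᵢ. The excess is then at least 6·17.7 − 71.4 > 7.5. ■

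**Proof of Proposition 4.** Hard typical vertices have angle sum 361. Together with Lemmas 4 and 5, this shows that the sum of all angles is at least 361(1 − 2ε)n′ > 360n′. This contradicts (7). ■

## 5. A LINEAR TIME PROCEDURE FOR BUILDING THE CUTS

We return to the signed graph G, and f again refers to G. Let c₀ be as in (4). For planar graphs, Proposition 4 allows us to take c₀ = 12.

**Proposition 5.** *There is a constant n₁ with the following property. If G ∈ 𝒞 has a matching with n₁ edges and W ≥ 0, then for each multiple j of q in [c₀, 2c₀] a set of weight j exists and can be found in time O(n).*

**Proof.** There are finitely many subsets of the integers in [−rD, rD], and finitely many j. So there is a constant L, independent of N, such that each such j ∈ Γ is a sum of at most L frequent integers. Choose N = Lr(D + 1). Then choose n₁ so large that n′ ≥ n₁ implies rD|X| ≤ εn′. By (4), j ∈ Γ.

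A local set fails to be apart from at most r(D + 1) members of any one family ℱ_i. We can therefore choose greedily, for each summand i, a member of ℱ_i that is apart from all earlier choices. The union of the chosen sets has weight j in H. It extends to a set of weight j in G, as in Section 3.1.

The graph H is built in linear time by a greedy scan and a radix sort of the twins. There are O(n) local sets, so the families ℱ_i can also be built greedily in linear time. ■

Graphs without a large matching are handled directly.

**Proposition 6.** *There is a constant c₁ with the following property. If G ∈ 𝒞 is given with a maximal matching of fewer than n₁ edges, and W/2 ≥ c₁, then for each multiple j of q in [0, W/2] a set of weight j exists and can be found in time O(n).*

**Proof.** Let A consist of the ends of the matching and all vertices of degree greater than s. By (F2), |A| ≤ a, where a = 2(1 + b)n₁. The vertices outside A are independent. Their weights are at most s and add up to at least W − a².

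For each i = 1, …, s, group those of weight i into bundles of total weight q. The vertices of positive weight that are left over have total weight less than sq. With c₁ = a² + sq, the bundles have total weight at least W/2. Take j/q of them. ■

**Proof of Theorem 2.** Let c = max{c₀, c₁}. If G has a matching with n₁ edges, use (1) and Proposition 5 repeatedly. Move towards k in steps of c₀ until the remaining distance lies in [c₀, 2c₀], and then make one last step. At each step the weights are redefined from the current cut, and k still lies between its cardinality and m/2.

If G has no such matching, apply Proposition 6. This is possible because W/2 ≥ |k − k₀| ≥ c₁. The optimality of q was shown in Section 2. ■

To obtain linear time for planar graphs, we replace all steps but the last by a single pass. We use the greedy rule of Sahni and Gonzalez [15], aimed at a target τ instead of a maximum.

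Order the vertices v₁, …, vₙ so that each has at most five earlier neighbours. They are placed inside or outside S in this order. At each moment, let Φ be the weight of the cut edges between placed vertices, plus half the weight of the edges with an unplaced end. Initially Φ = W/2, and at the end Φ = f(S).

**Algorithm 1.** Steer(G, w, τ)

1. While |Φ − τ| > 5/2, place the next vertex outside S.
2. For each remaining vertex v, in order:
   - (a) if v is the last vertex of odd degree in the order, place it so that S has an even number of vertices of odd degree;
   - (b) otherwise, place it so as to minimize the new value of |Φ − τ|.
3. Return S.

**Proposition 7.** *If G is planar and 0 ≤ τ ≤ W/2, then Algorithm 1 runs in time O(n) and returns a set S with f(S) even and |f(S) − τ| ≤ 5.*

**Proof.** The two possible placements of a vertex change Φ by opposite amounts, of absolute value at most 5/2. Placing all vertices outside S would take Φ from W/2 to 0. So step 1 ends with |Φ − τ| ≤ 5/2.

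Rule (b) preserves each of the bounds |Φ − τ| ≤ 5/2 and |Φ − τ| ≤ 5. Rule (a) is used at most once, and it adds at most 5/2 to the error. Finally, f(S) has the parity of the number of odd-degree vertices in S. That number is 0 if rule (a) is not used, and even if it is. The ordering and the pass both take linear time. ■

**Proof of Theorem 1.** Put n₀ = max{12, 2n₁, c₁} and j = |k − k₀|. Then j is even and 12 ≤ j ≤ W/2. Compute a maximal matching.

If it has fewer than n₁ edges, then G has no matching with n₀ edges. So W/2 ≥ n₀, and Proposition 6 applies.

Otherwise, Proposition 5 applies directly when j ≤ 24. When j > 24, run Algorithm 1 with τ = j − 17. It returns a set of even weight in [j − 22, j − 12]. By (1), this gives a cut whose cardinality lies between k₀ and k, at an even distance from k that is between 12 and 22. Redefine the weights from this cut and apply Proposition 5. Sharpness follows from Proposition 1. ■

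**Proof of Corollary 1.** For part 1, apply Theorem 1 with k₀ = k₁ if k ≤ m/2, and with k₀ = k₂ otherwise. If |k − k₀| ≥ n₀, then |k₀ − m/2| ≥ n₀, so no matching is needed. For part 2, take k₀ = 0.

For part 3, the values 0 and d are feasible and have different parities. A maximum cut of a planar graph can be found in time O(n^{3/2} log n) [11, 16]. Moving the vertex of degree d to the other shore gives a cut of the opposite parity with at least k_max − d edges. Now argue as in part 1 for each parity. ■

## 6. FINAL REMARKS

Simplicity is essential: replacing every edge by i parallel edges multiplies all feasible values by i. In the proofs it enters through the fact that two adjacent vertices interact by exactly ±2.

The constant n₀, and the constant in the running time, are very large, so the procedure is not meant for practical use. We do not know whether Theorem 1 holds with the constant 12 for all planar graphs, with no hypothesis involving n₀.

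Our method does not decide the five values next to each end of the two progressions. Nor does it compute the largest cut whose parity differs from that of a maximum cut. For these tasks one can still use the algebraic tests of [5, 8]. Finally, the cuts that we build are feasible for the minimum k-cardinality cut problem, but we claim no bound on their cost.

## REFERENCES

[1] N. Alon, P. Seymour, and R. Thomas, A separator theorem for nonplanar graphs, J Amer Math Soc 3 (1990), 801–808.

[2] F. Barahona, The max-cut problem on graphs not contractible to K₅, Oper Res Lett 2 (1983), 107–111.

[3] F. Barahona and W.R. Pulleyblank, Exact arborescences, matchings and cycles, Discrete Appl Math 16 (1987), 91–99.

[4] M. Bruglieri, F. Maffioli, and M. Ehrgott, Cardinality constrained minimum cut problems: Complexity and algorithms, Discrete Appl Math 137 (2004), 311–341.

[5] M. Bruglieri, F. Maffioli, and M. Trubian, Solving minimum k-cardinality cut problems in planar graphs, Networks 48 (2006), 195–208.

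[6] Q. Cui and O.-H.S. Lo, Tight gaps in the cycle spectrum of 3-connected planar graphs, arXiv:2009.02503.

[7] J. Gajarský et al., Kernelization using structural parameters on sparse graph classes, J Comput System Sci 84 (2017), 219–242.

[8] A. Galluccio, M. Loebl, and J. Vondrák, Optimization via enumeration: A new algorithm for the max cut problem, Math Program 90 (2001), 273–290.

[9] D.J. Haglin and S.M. Venkatesan, Approximation and intractability results for the maximum cut problem and its variants, IEEE Trans Comput 40 (1991), 110–113.

[10] H. Lebesgue, Quelques conséquences simples de la formule d'Euler, J Math Pures Appl 19 (1940), 27–43.

[11] F. Liers and G. Pardella, Partitioning planar graphs: A fast combinatorial approach for max-cut, Comput Optim Appl 51 (2012), 323–344.

[12] R.J. Lipton and R.E. Tarjan, Applications of a planar separator theorem, SIAM J Comput 9 (1980), 615–627.

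[13] W. Mader, Homomorphieeigenschaften und mittlere Kantendichte von Graphen, Math Ann 174 (1967), 265–268.

[14] M. Merker, Gaps in the cycle spectrum of 3-connected cubic planar graphs, arXiv:1905.09101.

[15] S. Sahni and T. Gonzalez, P-complete approximation problems, J ACM 23 (1976), 555–565.

[16] W.-K. Shih, S. Wu, and Y.S. Kuo, Unifying maximum cut and minimum cut of a planar graph, IEEE Trans Comput 39 (1990), 694–697.
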